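\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\wick}[1]{{:}#1{:}}

\title{Root-$T$ Drift Estimation from the Occupation Measure\\ of a Fractional Vasicek Process with $H\ge 4/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For the fractional Vasicek process $dX_t=a(b-X_t)\,dt+dB^H_t$ with known $H$, the estimator of $a$ based on the empirical variance is root-$T$ normal only for $H<\frac34$. We show that the occupation measure, which records the observed values but not their order, can do better. For $H\ge\frac45$, the occupation measure of a continuous record determines the renormalized quadratic variation of the path. This yields a root-$T$ estimator of $a$ with a Berry--Ess\'een bound of order $T^{-1/2}$ in the Wasserstein distance. For $H>\frac45$, root-$T$ normality is also obtained from an unordered sample of mesh $\Delta$ when $T\Delta^{5H-4}\to0$. We then bound the signal-to-noise ratio, at $b=0$, of every translation-invariant pair statistic of the observations. In that class the threshold $\frac45$ and the exponent $5H-4$ are sharp: for $\frac34<H<\frac45$ no kernel improves on the rate $T^{2H-2}$ of the empirical variance, whatever the mesh.

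\medskip
\noindent\textbf{Keywords:} Fractional Vasicek process; occupation measure; Berry--Ess\'een bounds; Rosenblatt variable; high-frequency observations.

\noindent\textbf{MSC 2020:} 60F05; 60G22; 60J55; 62F12.
\end{abstract}

\section{Introduction}

A mean-reverting model is most simply calibrated by matching time averages of the data with its stationary law. We ask how much time averages can reveal about the fractional Vasicek process
\begin{equation}\label{model}
X_0=0,\qquad dX_t=a(b-X_t)\,dt+dB^H_t,
\end{equation}
where $B^H$ is a fractional Brownian motion (fBm) of known index $H$, and $a>0$, $b\in\R$ are unknown. The path is recorded on $[0,T]$, either continuously or on a grid of mesh $\Delta$. Every time average is an integral against the \emph{occupation measure} $\mu$ of the record. On a grid, knowing $\mu$ means knowing the sample without its order.

Douissi \cite{D} estimates $b$ and $a$ from the mean and the variance of $\mu$. The Berry--Ess\'een bounds obtained there for $a$ hold for $H<\frac34$, and for $H\ge\frac12$ they are of order $T^{2H-3/2}+\Delta$. Bounds for second-moment estimators in centered models are given in \cite{DEKN,EC}. For $H>\frac34$ such estimators have errors of order $T^{2H-2}$ and non-Gaussian limits \cite{HNZ,NT}, a behaviour typical of empirical processes under long memory \cite{DT}. Maximum likelihood keeps the root-$T$ rate \cite{TXY}, but it uses the order of the observations. To our knowledge, no function of $\mu$ was known to beat $T^{2H-2}$ in this range.

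The closest work in method is that of Jaramillo and Nualart \cite{JN}. In dimension $d\ge2$ and for $H>\frac34$, they show that the renormalized self-intersection local time of fBm is dominated by its second chaos and converges to a sum of Rosenblatt variables. We use the same chaos decomposition, together with Berman's local nondeterminism \cite{B}. In dimension one the self-intersection local time is finite, so the Rosenblatt term has to be extracted from the high frequencies of $\mu$. There it competes with the many returns of the path to each level.

The following heuristic explains the outcome. The drift changes the mean of $|\hat\mu(\xi)|^2$ by a relative amount $\xi^{-(2-2H)/H}$. The relative noise is of order one, and it decorrelates over frequency intervals of unit length. The total information $\int^\infty\xi^{-(4-4H)/H}d\xi$ is infinite exactly when $H\ge\frac45$. We prove the following.
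\begin{itemize}
\item \emph{Continuous observation.} For $H\ge\frac45$ and fixed $T$, the renormalized quadratic variation of $X$ is a function of $\mu$. It gives a root-$T$ estimator of $a$ whose Wasserstein distance to normality is $O(T^{-1/2})$ (Theorem~\ref{thm:cont}). For fBm itself, the Rosenblatt variable is a function of the local time (Corollary~\ref{cor:fbm}).
\item \emph{High-frequency observation.} An explicit function of the unordered sample is root-$T$ normal if $H>\frac45$ and $T\Delta^{5H-4}\to0$, or if $H=\frac45$ and $T/\log(1/\Delta)\to0$. A Wasserstein bound is given in Theorem~\ref{thm:disc}.
\item \emph{Lower bound.} Consider the pair statistics $\iint K(x-y)\,\mu(dx)\mu(dy)$, with $K$ any even kernel of polynomial growth. They include the empirical variance and the statistics on which our estimators are built. At $b=0$, their best noise-to-signal ratio is of order $T^{2H-2}$ for $\frac34<H<\frac45$, at every mesh. For $H>\frac45$ it is $O(T^{-1/2})$ if and only if $T\Delta^{5H-4}$ is bounded (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}).
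\end{itemize}
The lower bound concerns pair statistics only. We do not prove that every measurable function of $\mu$ fails for $\frac34<H<\frac45$.

Section~\ref{sec:prelim} fixes the notation and the Gaussian tools. Sections~\ref{sec:cont} and~\ref{sec:disc} construct the estimators in the two regimes, and Section~\ref{sec:lower} proves the lower bound. Two covariance lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Observation schemes}

Throughout, $\frac34<H<1$ and $T\ge2$. The value $\Delta=0$ denotes the continuous record; then $\TT=[0,T]$ and $\lambda$ is Lebesgue measure on $\TT$. If $0<\Delta\le1$, then $T=n\Delta$, $\TT=\{0,\Delta,\dots,(n-1)\Delta\}$, and $\lambda$ gives mass $\Delta$ to each point of $\TT$. In both cases
\[
\mu=\lambda\circ X^{-1},\qquad |\hat\mu(\xi)|^2=\iint\cos\bigl(\xi(X_t-X_s)\bigr)\,\lambda(ds)\lambda(dt).
\]
Constants $c,C>0$ depend on $(a,b,H)$, locally uniformly in $(a,b)$. They never depend on $T$, $\Delta$, a frequency or a kernel. We put
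\[
\theta=H\Gamma(2H)a^{2-2H},\qquad J=\Bigl\lceil\frac1{2-2H}\Bigr\rceil,\qquad \kappa=\min\{1-H,H-\tfrac34\},\qquad \delta(u)=\min\{|u|,1\}^{2H}.
\]

\subsection{Wiener chaos and normal approximation}

The facts below can be found in \cite{NP}. Let $N\sim\mathcal N(0,1)$, and let $d_W$ be the Wasserstein distance, so that $d_W(U+V,N)\le d_W(U,N)+\E|V|$. The Wick powers of centered jointly Gaussian variables satisfy $\E[\wick{Y^q}\,\wick{Y'^q}]=q!\Cov(Y,Y')^q$, and
\begin{equation}\label{cos}
\cos(m+Y)=e^{-\Var Y/2}\sum_{q\ge0}\frac{\cos^{(q)}(m)}{q!}\,\wick{Y^q}.
\end{equation}
On a finite sum of chaoses all $L^q$ norms are equivalent. If $F$ is in the second chaos and has unit variance, then $d_W(F,N)\le C\sqrt{\kappa_4(F)}$, where $\kappa_4$ is the fourth cumulant. Finally, let $F$ be a smooth functional of a Gaussian process with Cameron--Martin space $\mathcal H$, and let $D^qF$ be its $q$-th derivative along $\mathcal H$. Stroock's formula gives
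\begin{equation}\label{stroock}
\|\E D^qF\|^2_{\mathcal H^{\otimes q}}\le q!\,\Var F,\qquad q\ge1.
\end{equation}

\subsection{Covariance estimates}

Write $X_t=k(t)+G_t$, where $k(t)=b(1-e^{-at})$, $G_t=Z_t-e^{-at}Z_0$ and $Z_t=\int_{-\infty}^te^{-a(t-s)}dB_s^H$. The process $Z$ is stationary \cite{CKM}. Its covariance $\rho$ satisfies $a^2\rho(0)=\theta$, and its spectral density is
\[
f(\omega)=\frac{\Gamma(2H+1)\sin(\pi H)}{2\pi}\,\frac{|\omega|^{1-2H}}{a^2+\omega^2}.
\]
Let $v(s,t)=\Var(X_t-X_s)$, $v_\infty=2\rho(0)$, and
\begin{gather*}
r_0(u)=H(2H-1)|u|^{2H-2}-a^2\rho(u),\qquad r_1(x,y)=ae^{-ax}\rho'(y)+ae^{-ay}\rho'(x)+\theta e^{-a(x+y)},\\
\bar r(u)=\frac{|u|^{2H-2}}{1+|u|},\qquad \bar r_1(x,y)=e^{-ax}(1+y)^{2H-3}+e^{-ay}(1+x)^{2H-3}.
\end{gather*}
Note that $\bar r\in L^p(\R)$ for $1\le p<1/(2-2H)$, and that this range includes $p=2$.

\begin{lemma}\label{lem:cov}
\begin{enumerate}
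\item[(a)] $\rho$ is $C^1$ on $\R$ and smooth away from $0$, with $\rho''=-r_0$. Moreover $\rho(0)-\rho(u)=O(|u|^{2H})$, $|r_0'(u)|\le C|u|^{2H-3}$, and $|\rho^{(j)}(u)|\le C_j|u|^{2H-2-j}$ for $|u|\ge1$.
\item[(b)] $\Cov(G_t-G_s,G_{t'}-G_{s'})=\int_s^t\!\int_{s'}^{t'}r$, where $r(x,y)=r_0(x-y)+r_1(x,y)$. We have $|r(x,y)|\le C\bar r(x-y)$ and $|r_1|\le C\bar r_1$. If $|x-x'|,|y-y'|\le u\le1$, then $|r_1(x,y)-r_1(x',y')|\le Cu^{2H-1}\bar r_1(x,y)$.
\item[(c)] Let $t=s+u$ with $s,u\ge0$ and write $v=v(s,t)$. Then $0\le\Cov(X_s,X_t)\le\rho(u)$, and
\[
v\le v_\infty,\qquad v_\infty-v\le C\bigl((1+u)^{2H-2}+e^{-as}\bigr),\qquad|\partial_av|\le C\min\{u^2,1\}.
\]
If $u\le1$, then $|v-u^{2H}+\theta u^2|\le Cu^2(u^{2H}+e^{-as})$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:lnd}
\begin{enumerate}
\item[(a)] Every $h\in C_c^\infty(\R)$ with $h(0)=0$ restricts to an element of the Cameron--Martin space $\mathcal H$ of $G$, and $\|h\|_{\mathcal H}^2\le C\int(1+\omega^2)|\omega|^{2H-1}|\hat h(\omega)|^2d\omega$.
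\item[(b)] If $0\le s_0\le s_1\le s_2\le s_3$ and $\phi_1,\phi_2,\phi_3\in\R$, then
\[
\Var\Bigl(\sum_j\phi_j(X_{s_j}-X_{s_{j-1}})\Bigr)\ge c\sum_j\phi_j^2\,\delta(s_j-s_{j-1}).
\]
\end{enumerate}
\end{lemma}

If $u'\in\TT$, then $\lambda\{s':s'\le y\le s'+u'\}\le u'$ for almost every $y$. Jensen's inequality and Lemma~\ref{lem:cov}(b) therefore give, for $1\le p<1/(2-2H)$,
\begin{equation}\label{jensen}
\int\bigl|\Cov(G_{s+u}-G_s,\,G_{s'+u'}-G_{s'})\bigr|^p\lambda(ds')\le C_p(uu')^p .
\end{equation}

\section{Continuous time observations}\label{sec:cont}

The first two subsections cover all $\Delta\in[0,1]$, since they are used again in Section~\ref{sec:disc}.

\subsection{The renormalized quadratic variation}

For $u\in\TT\cap(0,1]$ let
\[
\cE_{T,u}=\frac1{u^2}\int_{\TT\cap(\TT-u)}\bigl((X_{s+u}-X_s)^2-u^{2H}\bigr)\lambda(ds).
\]
For fBm and $H>\frac34$, it is classical that such sums converge in $L^2$ to a Rosenblatt variable \cite{BN,JN}. We need a version that is uniform in $T$.

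\begin{lemma}\label{lem:energy}
There is a random variable $\cE_T$, independent of the choice of $\Delta$, such that
\begin{equation}\label{energy}
\|\cE_{T,u}-\cE_T\|_2\le C\bigl(\sqrt T\,u^{2H-3/2}+Tu^{2H}\bigr).
\end{equation}
The variable $Y_T=-\cE_T/T-\theta$ satisfies $\|Y_T\|_q\le C_qT^{-1/2}$ for all $q\ge1$, and
\[
d_W\bigl(\sqrt T\,Y_T/\varsigma,N\bigr)\le CT^{-1/2},\qquad\text{where }\varsigma^2=2\int_\R r_0^2 .
\]
\end{lemma}

\begin{proof}
Let $\nu_u(x,y)=u^{-2}\int_{\TT\cap(\TT-u)}\mathbf 1_{[s,s+u]^2}(x,y)\lambda(ds)$. This symmetric density on $[0,T]^2$ is supported in $\{|x-y|\le u\}$. Its marginal is at most $1$, and equals $1$ outside a set of measure $2u$. By Lemma~\ref{lem:cov}(b),
\begin{equation}\label{split}
\cE_{T,u}=\cQ_u+2\int_0^T\phi_u\,dG+\iint\bigl(-a^2\rho(x-y)+r_1(x,y)+k'(x)k'(y)\bigr)\nu_u(x,y)\,dx\,dy,
\end{equation}
where $\phi_u(x)=\int k'(y)\nu_u(x,y)dy$ and $\cQ_u=u^{-2}\int_{\TT\cap(\TT-u)}\wick{(G_{s+u}-G_s)^2}\,\lambda(ds)$.

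\emph{Second chaos.} Let $u'\le u$, where the two lags may come from different schemes. Then
\[
\E\cQ_u\cQ_{u'}=\int\Bigl[r(x,x')^2+r(y,y')^2-\bigl(r(x,x')-r(y,y')\bigr)^2\Bigr]\nu_u(x,y)\nu_{u'}(x',y') .
\]
The first two terms give $2\iint_{[0,T]^2}r^2+O(u)$. In the third term, the region $|x-x'|\le4u$ contributes at most $CT\int_0^{6u}\bar r^2\le CTu^{4H-3}$. Outside this region,
\[
|r(x,x')-r(y,y')|\le Cu|x-x'|^{2H-3}+Cu^{2H-1}\bar r_1(x,x'),
\]
which gives the same bound. Hence $\cQ_u$ has an $L^2$ limit $\cQ$, with
\[
\|\cQ_u-\cQ\|_2^2\le CTu^{4H-3},\qquad \Var\cQ=2\iint_{[0,T]^2}r^2=\varsigma^2T+O(1).
\]
The last equality holds because $\int|z|\bar r(z)^2dz$ and $\iint\bar r(x-y)\bar r_1(x,y)\,dx\,dy$ are finite.

\emph{Lower chaoses.} By Schur's test, the operator $\mathsf R$ with kernel $r$ on $L^2[0,T]$ has norm at most $C$. Since $\|\phi_u-k'\|_{L^2[0,T]}\le C\sqrt u$, the second term of \eqref{split} is within $C\sqrt u$ of $2\int_0^Tk'dG$ in $L^2$. By Lemma~\ref{lem:cov}, the last term of \eqref{split} equals
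\[
-\theta T+\int_0^T\bigl(r_1(x,x)+k'(x)^2\bigr)dx+O(Tu^{2H}+u^{2H-1}).
\]
This proves \eqref{energy}. It also shows that $\cE_T$ lies in the chaoses of order at most two and that $\|\cE_T+\theta T-\cQ\|_2\le C$.

\emph{Normal approximation.} The operator $\mathsf N_u$ with kernel $\nu_u$ has norm at most $1$. We can write $\cQ_u=\sum_j\gamma_j(N_j^2-1)$, with independent standard normal $N_j$, where the $\gamma_j$ are the eigenvalues of $\mathsf R^{1/2}\mathsf N_u\mathsf R^{1/2}$. Thus $|\gamma_j|\le C$ and $\kappa_4(\cQ_u)=48\sum\gamma_j^4\le C\Var\cQ_u$. Letting $u\to0$ gives $\kappa_4(\cQ)\le CT$, and the fourth moment bound concludes the proof.
\end{proof}

\subsection{High frequencies of the occupation measure}

Choose a frequency band $[\Xi_0,\Xi_1]$ such that
\begin{equation}\label{band}
\Xi_0\ge\max\{4,\log T\},\qquad 2\Xi_0\le\Xi_1\le\Delta^{-H},
\end{equation}
the last condition being void if $\Delta=0$. Put $L=\log(\Xi_1/\Xi_0)$, $\ell_0=\Xi_0^{-1/H}$, and
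\begin{gather*}
W_j(\xi)=\frac1{j!}\iint_{|t-s|\le1}\Bigl(\frac{\xi^2(t-s)^2}2\Bigr)^je^{-\xi^2|t-s|^{2H}/2}\lambda(ds)\lambda(dt),\\
\Theta=\frac1L\int_{\Xi_0}^{\Xi_1}\frac{|\hat\mu(\xi)|^2-W_0(\xi)}{W_1(\xi)}\frac{d\xi}\xi,\qquad
c_j=\frac1L\int_{\Xi_0}^{\Xi_1}\frac{W_j(\xi)}{W_1(\xi)}\frac{d\xi}\xi .
\end{gather*}
The statistic $\Theta$ is a function of $\mu$. Neither its definition nor that of $c_j$ involves $(a,b)$.

For $\xi$ in the band, the time scale $\ell=\xi^{-1/H}$ lies in $[\Delta,\frac14]$, and $\xi\ell=\ell^{1-H}$. Since $\xi\ge\log T$, a quantity of the form $T^Ce^{-c\xi^2}$ is bounded by a constant times any given power of $\ell$. Hence, for fixed $q\ge0$,
\begin{equation}\label{lags}
\int u^qe^{-c\xi^2\delta(u)}\lambda(du)\le C\ell^{q+1},\qquad W_1(\xi)\ge cT\xi^2\ell^3 .
\end{equation}
The second bound comes from the lags in $[\ell,2\ell]$. In particular $0\le c_j\le C\ell_0^{2-2H}$ for $2\le j\le J$.

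\begin{proposition}\label{prop:main}
Under \eqref{band},
\[
\Bigl\|\Theta+\frac{\cE_T}T-\sum_{j=2}^Jc_j\theta^j\Bigr\|_2\le C\biggl(\ell_0+\frac{\ell_0^\kappa}{\sqrt T}+\frac1L\Bigl(\int_{\Xi_0}^{\Xi_1}\xi^{4/H-6}d\xi\Bigr)^{1/2}\biggr).
\]
\end{proposition}

\begin{proof}
Let $\Pi$ be the projection on the chaoses of order at most two, and let $\Pi^\perp=I-\Pi$.

\medskip\noindent\textbf{(1) Low chaoses.}
By \eqref{cos} and Lemma~\ref{lem:lnd}(b), the pairs with $|t-s|>1$ contribute at most $CT^2e^{-c\xi^2}$ to the $L^2$ norm of $\Pi|\hat\mu(\xi)|^2$. This is negligible. For $t=s+u$ with $0<u\le1$, write $Y=G_t-G_s$, $m=k(t)-k(s)$ and
\[
e_0=e^{-\xi^2u^{2H}/2},\qquad z=\tfrac12\xi^2\bigl(u^{2H}-v(s,t)\bigr),\qquad z_0=\tfrac12\theta\xi^2u^2 .
\]
Formula \eqref{cos} gives
\[
\Pi\cos\bigl(\xi(X_t-X_s)\bigr)=e_0e^z\Bigl[\cos(\xi m)-\xi\sin(\xi m)\,Y-\tfrac12\xi^2\cos(\xi m)\,\wick{Y^2}\Bigr].
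\]
We have $|m|\le Cue^{-as}$. Lemma~\ref{lem:cov}(c) gives $|z|\le C\xi^2u^2$ and $|z-z_0|\le C\xi^2u^2(u^{2H}+e^{-as})$. Lemma~\ref{lem:lnd}(b) gives $e_0\max\{1,e^z\}\le e^{-c\xi^2u^{2H}}$. Also
\[
\tfrac12\xi^2\bigl((X_t-X_s)^2-u^{2H}\bigr)=\tfrac12\xi^2\bigl(\wick{Y^2}+2mY+m^2\bigr)-z .
\]
Taylor's formula, used to order $J$ for $e^z$ in the constant term, now yields
\[
\Pi\cos\bigl(\xi(X_t-X_s)\bigr)=e_0\Bigl[1-\frac{\xi^2}2\bigl((X_t-X_s)^2-u^{2H}\bigr)+\sum_{j=2}^J\frac{z_0^j}{j!}\Bigr]+\epsilon_0+\epsilon_1Y+\epsilon_2\wick{Y^2}.
\]
Here the $\epsilon_i$ are deterministic. With $e_1=e^{-c\xi^2u^{2H}}$ for a smaller $c$, they satisfy
\[
|\epsilon_2|\le C\xi^4u^2e_1,\qquad|\epsilon_1|\le C\xi^4u^3e^{-as}e_1,\qquad|\epsilon_0|\le C\bigl[\xi^4u^4(u^{2H}+e^{-as})+(\xi u)^{2J+2}\bigr]e_1 .
\]
Integrate first in $s$, using \eqref{jensen} with $p=2$ for $\epsilon_2$, and with $p=1$ and Schur's test for $\epsilon_1$. Then integrate in $u$, using \eqref{lags}. The three errors have total $L^2$ norm at most
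\[
C\bigl(\sqrt T\xi^4\ell^5+T\xi^4\ell^{5+2H}+T\xi^{2J+2}\ell^{2J+3}\bigr)\le CW_1(\xi)\bigl(T^{-1/2}\ell^{2-2H}+\ell\bigr).
\]
The main term, together with the diagonal $s=t$, integrates to
\[
W_0(\xi)+\sum_{j=2}^JW_j(\xi)\theta^j-\xi^2\int_{(0,1]}u^2e_0\,\cE_{T,u}\,\lambda(du).
\]
Since $W_1(\xi)=\xi^2\int_{(0,1]}u^2e_0(T-u)\lambda(du)$ and $\|\cE_T\|_2\le CT$, the estimate \eqref{energy} shows that the last term is $-W_1(\xi)\cE_T/T$, up to an error of norm $CW_1(\xi)(T^{-1/2}\ell^{2H-3/2}+\ell)$. Averaging over the band, we obtain
\[
\Bigl\|\Pi\Theta+\frac{\cE_T}T-\sum_{j=2}^Jc_j\theta^j\Bigr\|_2\le C\bigl(\ell_0+T^{-1/2}\ell_0^\kappa\bigr).
\]

\medskip\noindent\textbf{(2) High chaoses.}
Let $\eta\le\xi$ be two frequencies of the band, and let $\ell'=\eta^{-1/H}$. For $t=s+u$ and $t'=s'+u'$ with $u,u'>0$, put $A=\xi(X_t-X_s)$, $B=\eta(X_{t'}-X_{s'})$ and $\gamma=\Cov(A,B)$. By \eqref{cos},
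\begin{equation}\label{high}
\begin{aligned}
\bigl|\E[\Pi^\perp\cos A\cdot\Pi^\perp\cos B]\bigr|&\le e^{-(\Var A+\Var B)/2}\sum_{q\ge3}\frac{|\gamma|^q}{q!}\\
&\le\min\{1,|\gamma|^3\}\exp\Bigl(-\tfrac12\min_\pm\Var(A\pm B)\Bigr).
\end{aligned}
\end{equation}
We apply Lemma~\ref{lem:lnd}(b) to the three intervals cut out by $s,t,s',t'$, distinguishing two cases.

\emph{Case 1: the intervals $(s,t)$ and $(s',t')$ are disjoint, or $\xi\ge2\eta$.} The step function $\xi\mathbf 1_{(s,t)}\pm\eta\mathbf 1_{(s',t')}$ has modulus at least $\xi/2$ on $(s,t)$ and at least $\eta$ on $(s',t')$. Therefore $\Var(A\pm B)\ge c(\xi^2\delta(u)+\eta^2\delta(u'))$. Take $p=2+\kappa/(1-H)$. Then $p\le3$ and $p(2-2H)\le\frac52-2H<1$. We bound the minimum in \eqref{high} by $|\gamma|^p$. By \eqref{jensen} and \eqref{lags}, the integral of \eqref{high} over these configurations is at most
\[
CT(\xi\eta)^p(\ell\ell')^{p+1}\le CW_1(\xi)W_1(\eta)\,T^{-1}(\ell\ell')^\kappa .
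\]
Case 1 thus contributes at most $C\ell_0^{2\kappa}/T$ to $\|\Pi^\perp\Theta\|_2^2$.

\emph{Case 2: the intervals overlap on a length $o>0$, and $\xi<2\eta$.} Now
\[
\Var(A\pm B)\ge c\bigl(\xi^2\delta(s-s')+\xi^2\delta(t-t')+(\xi-\eta)^2\delta(o)\bigr).
\]
Up to four choices of signs, a configuration is determined by $\max\{s,s'\}$, $|s-s'|$, $|t-t'|$ and $o$. By \eqref{lags}, the integral of \eqref{high} over these configurations is at most $CT\ell^2\int_{o>0}e^{-c(\xi-\eta)^2\delta(o)}\lambda(do)$. Integrating this in $\eta$ gives at most
\[
CT\ell^2\int_{o>0}\delta(o)^{-1/2}\lambda(do)\le CT^2\ell^2,
\]
because $H<1$. Finally $\xi\eta W_1(\xi)W_1(\eta)\ge cT^2\xi^6\ell^6$. Case 2 thus contributes at most $CL^{-2}\int_{\Xi_0}^{\Xi_1}\xi^{-6}\ell^{-4}d\xi$ to $\|\Pi^\perp\Theta\|_2^2$, and $\ell^{-4}=\xi^{4/H}$.
\end{proof}

\subsection{Berry--Ess\'een bound for the estimator of $a$}

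Let $g(x)=\bigl(x_+/(H\Gamma(2H))\bigr)^{1/(2-2H)}$, so that $g(\theta)=a$, and put
\[
V_H=\frac{(5-4H)\sin^2(\pi H)}{2(1-H)^2\cos(2\pi H)} .
\]

\begin{theorem}\label{thm:cont}
Let $\frac45\le H<1$ and $\Delta=0$. Let $\Theta^{(j)}$ be the statistic $\Theta$ for the band $[e^{j^2},e^{2j^2}]$.
\begin{enumerate}
\item[(i)] For every $T\ge2$ and every $(a,b)$, $\Theta^{(j)}\to-\cE_T/T$ almost surely and in $L^2$ as $j\to\infty$.
\item[(ii)] The estimator $\tilde a_T=g(\lim_j\Theta^{(j)})$ is a function of $\mu$ alone, and
\[
d_W\Bigl(\sqrt{\frac T{aV_H}}\,(\tilde a_T-a),N\Bigr)\le\frac C{\sqrt T}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $H\ge\frac45$, we have $4/H-6\le-1$. The integral in Proposition~\ref{prop:main} is therefore at most $L=j^2$. The other terms, and the coefficients $c_2,\dots,c_J$, are $O(e^{-cj^2})$. Hence $\|\Theta^{(j)}+\cE_T/T\|_2^2\le C/j^2$ for large $j$, which is summable.

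(ii) By (i), $\tilde a_T=g(\theta+Y_T)$. As $1/(2-2H)>2$, the function $g$ is $C^2$, and $g''$ has polynomial growth. Lemma~\ref{lem:energy} gives $\E|\tilde a_T-a-g'(\theta)Y_T|\le C/T$. It remains to identify the variance. By Plancherel's identity and the beta integral,
\[
\varsigma^2=4\pi\int_\R\omega^4f(\omega)^2d\omega=\frac{\Gamma(2H+1)^2\sin^2(\pi H)}\pi\,a^{3-4H}\,\Gamma(\tfrac72-2H)\Gamma(2H-\tfrac32).
\]
The product of the last two factors is $(5-4H)\pi/(2\cos2\pi H)$, and $1/g'(\theta)=(1-H)\Gamma(2H+1)a^{1-2H}$. Thus $g'(\theta)^2\varsigma^2=aV_H$, and Lemma~\ref{lem:energy} concludes the proof.
\end{proof}

\begin{corollary}\label{cor:fbm}
For $\frac45\le H<1$ and $T>0$, the Rosenblatt variable
\[
\lim_{u\to0}u^{-2}\int_0^{T-u}\bigl((B^H_{s+u}-B^H_s)^2-u^{2H}\bigr)ds
\]
is almost surely a measurable function of the occupation measure of $B^H$ on $[0,T]$.
\end{corollary}

\begin{proof}
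By self-similarity we may take $T=2$. For $b=0$, the laws of $X$ and $B^H$ on $C[0,T]$ are equivalent \cite{KL}. The convergences in probability given by \eqref{energy} and Theorem~\ref{thm:cont}(i) therefore carry over to $B^H$.
\end{proof}

\section{Discrete-time observations}\label{sec:disc}

Let $\frac45\le H<1$, $\Delta=\Delta_n\to0$ and $T=T_n=n\Delta_n\to\infty$. We take $\Xi_1=\Delta^{-H}$ and
\[
(\Xi_0,\varepsilon_n)=\begin{cases}\bigl(\tfrac12\Delta^{-H},\ \Delta^{5H/2-2}\bigr)&\text{if }H>\frac45,\\[3pt]
\bigl(\Delta^{-H/2},\ (\log(1/\Delta))^{-1/2}\bigr)&\text{if }H=\frac45.\end{cases}
\]
To remove the bias of $\Theta$ we invert the increasing function $M(x)=x+\sum_{j=2}^Jc_jx_+^j$. The estimator is
\[
\tilde a_n=\min\bigl\{g(M^{-1}(\Theta)),A_n\bigr\},\qquad A_n=\sqrt{\log(1/\Delta_n)} .
\]
It is a symmetric function of the observations. The truncation serves only to control its first moment.

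\begin{theorem}\label{thm:disc}
Assume that $\Xi_0\ge\log T_n$, which holds for large $n$ whenever $T_n\varepsilon_n^2$ is bounded. Then, for large $n$,
\begin{gather*}
\E|\tilde a_n-a|\le C\bigl(T_n^{-1/2}+\varepsilon_n\bigr),\\
d_W\Bigl(\sqrt{\frac{T_n}{aV_H}}\,(\tilde a_n-a),N\Bigr)\le C\bigl(T_n^{-1/2}+\sqrt{T_n}\,\varepsilon_n+\Delta_n^{1-H}\bigr).
\end{gather*}
In particular, $\sqrt{T_n}(\tilde a_n-a)\Rightarrow\mathcal N(0,aV_H)$ if $T_n\varepsilon_n^2\to0$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:main} gives
\begin{equation}\label{disc}
\Theta=M(\theta)+Y_T+R,\qquad\|R\|_2\le C\bigl(\varepsilon_n+T^{-1/2}\ell_0^\kappa\bigr).
\end{equation}
In particular $A_n\|R\|_2\le C$. We have $M'\ge1$ and $0\le M''\le CM'$, so $M^{-1}$ and its derivative are Lipschitz, uniformly in $n$. The function $\Psi(y)=g(M^{-1}(M(\theta)+y))$ therefore satisfies
\[
\Psi(0)=a,\qquad\Psi'(0)=g'(\theta)+O(\ell_0^{2-2H}),\qquad|\Psi'(y)|+|\Psi''(y)|\le C(1+|y|)^J .
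\]
Separating the events $|R|\le1$ and $|R|>1$, we get
\[
\bigl|\tilde a_n-\min\{\Psi(Y_T),A_n\}\bigr|\le C(1+|Y_T|)^J|R|+A_nR^2 .
\]
The right-hand side has expectation at most $C\|R\|_2$. Once $A_n\ge2a$, the inequality $\Psi(Y_T)>A_n$ forces $|Y_T|\ge c$. Removing the truncation thus costs at most $C\E[Y_T^2(1+|Y_T|)^J]\le C/T$. By Taylor's formula,
\[
\E|\tilde a_n-a-g'(\theta)Y_T|\le C\bigl(\varepsilon_n+T^{-1}+T^{-1/2}\ell_0^\kappa\bigr).
\]
Both bounds now follow from Lemma~\ref{lem:energy}, once $\ell_0^\kappa$ is estimated. If $H=\frac45$, then $\ell_0^\kappa\le C\varepsilon_n$. If $H>\frac45$, then $\ell_0^\kappa\le C(\Delta^{1-H}+\Delta^{H-3/4})$, and
\[
\Delta^{H-3/4}\le\Delta^{5H/4-1}=\sqrt{\varepsilon_n}\le T^{-1/2}+\sqrt T\varepsilon_n.\qedhere
\]
\end{proof}

\section{A lower bound for pair statistics}\label{sec:lower}

In this section $b=0$, $0\le\Delta\le1$, and $a$ ranges over a fixed interval $[a_0,a_1]$ with $0<a_0<a_1$. A \emph{kernel} is an even Borel function $K$ whose modulus is bounded by some polynomial. It may depend on $T$, $\Delta$ and $H$. The associated pair statistic is
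\[
U_K=\frac1{T^2}\iint K(x-y)\,\mu(dx)\mu(dy).
\]
The empirical variance used in \cite{D} corresponds to $K(x)=x^2/2$. The statistic $\Theta$ corresponds to a bounded kernel. When $a$ is estimated by matching $U_K$ with its mean, the linearized standard error is $\sd_a(U_K)/|\partial_a\E_aU_K|$, where $\sd$ denotes the standard deviation.

\begin{theorem}\label{thm:lower}
Let $\frac34<H<1$ and $S_\Delta=\int_{\Delta/2}^1u^{1-5H/2}du$, and assume $S_\Delta<\infty$. There are $C$ and $T_0$, depending only on $(a_0,a_1,H)$, such that for all $T\ge T_0$, all $a\in[a_0,a_1]$ and every kernel $K$,
\[
|\partial_a\E_aU_K|\le C\bigl(T^{2-2H}+S_\Delta\bigr)\sd_a(U_K).
\]
\end{theorem}

Let $\psi(w)=\E K(\sqrt wN)$ and $\Sigma=\sd_a(U_K)$. We have $|\psi'(w)|\le C_K/w$ on $(0,v_\infty]$, and $|\partial_av|\le Cv$ by Lemmas~\ref{lem:cov} and~\ref{lem:lnd}. Hence
\begin{equation}\label{deriv}
\partial_a\E_aU_K=\frac1{T^2}\iint_{s\ne t}\psi'(v(s,t))\,\partial_av(s,t)\,\lambda(ds)\lambda(dt).
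\end{equation}
Let $\varphi_w$ be the density of $\mathcal N(0,w)$. When $K$ is replaced by $K*\varphi_\epsilon$ and $\epsilon\to0$, both $\Sigma$ and \eqref{deriv} converge, by dominated convergence. We may therefore assume that $K$ is smooth, with derivatives of polynomial growth. Then $\E K^{(2q)}(\sqrt wN)=2^q\psi^{(q)}(w)$.

\subsection{The contribution of distant returns}

The derivative \eqref{deriv} is sensitive to $K$ at small scales through pairs of nearby times. The next lemma shows that any such feature of $K$ also creates variance, through distant times at which the path takes nearby values.

\begin{lemma}\label{lem:far}
Fix $c_0>0$ and an integer $q\ge1$. For $T\ge T_0$ and every $w>0$ with $c_0\Delta^{2H}\le w\le v_\infty$,
\[
|\psi^{(q)}(w)|\le C\,T\Sigma\,w^{-q-\frac14-\frac1{2H}} .
\]
\end{lemma}

\begin{proof}
\textbf{(1) Bumps and anchors.}
Put $\ell=\epsilon w^{1/(2H)}\le1$, where the small constant $\epsilon$ is chosen below. Then $\Delta\le C\ell$. We can thus choose points $\tau_i\in\TT\cap[T/4,T/3]$, $i\in I$, and $\tau_j\in\TT\cap[2T/3,3T/4]$, $j\in I'$, that are at least $6\ell$ apart, with $|I|,|I'|\ge cT/\ell$. Fix $h\in C_c^\infty(-1,1)$ with $0\le h\le1$ and $h=1$ on $[-\frac12,\frac12]$. For every index $i$ put $h_i(t)=h((t-\tau_i)/\ell)$, so that $\int h_i\,d\lambda\ge\ell/2$. The anchor times $\sigma_i=\tau_i+2\ell$ lie outside all the supports. They need not be observation times.

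\medskip\noindent\textbf{(2) A change of measure.}
Let $i\in I$, $j\in I'$, $t\in\operatorname{supp}h_i$ and $s\in\operatorname{supp}h_j$. Put
\[
F=X_{\sigma_i}-X_{\sigma_j},\qquad V=\Var F,\qquad Y=(X_t-X_{\sigma_i})-(X_s-X_{\sigma_j}).
\]
For $T_0$ large, $\frac9{10}v_\infty\le V\le v_\infty$. Gaussian regression gives $X_t-X_s=\beta F+Y'$, where $Y'$ is independent of $F$ and
\[
\beta=1+\Cov(Y,F)/V,\qquad w_1:=\Var Y'=\Var Y-\Cov(Y,F)^2/V .
\]
Let $\partial$ stand for any of the operators $\ell^{p+p'}\partial_t^p\partial_s^{p'}$ with $0\le p,p'\le2$. The distances $|t-\sigma_i|$ and $|s-\sigma_j|$ lie in $[\ell,3\ell]$. All the times are larger than $1$, and the two groups are more than $1$ apart. Lemma~\ref{lem:cov}(a),(b) then gives
\[
|\partial\Var Y|\le C\ell^{2H},\qquad|\partial\Cov(Y,F)|\le C\ell,
\]
with constants that do not depend on $\epsilon$. For small $\epsilon$, the function $w'=(w-w_1)/\beta^2$ of $(t,s)$ therefore satisfies
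\[
\tfrac12w\le w'\le\tfrac54w\le\tfrac32V,\qquad|\partial w'|\le Cw,\qquad|\partial\beta^{-2}|\le C .
\]
Define $g_{ij}(t,s)=\varphi_{w'}(F)/\varphi_V(F)$. Under the probability measure with this density, $X_t-X_s$ is centered Gaussian with variance $\beta^2w'+w_1=w$. Hence $\E[g_{ij}K''(X_t-X_s)]=2\psi'(w)$. Differentiating in $w$, with $\ell$ and all the times held fixed, we obtain
\begin{equation}\label{tilt}
\E\bigl[\partial_w^{q-1}g_{ij}(t,s)\,K''(X_t-X_s)\bigr]=2\psi^{(q)}(w).
\end{equation}
Since $w'\le\frac32V$, we have $\int(\partial_{w'}^m\varphi_{w'})^2/\varphi_V\le C_mw^{-2m-1/2}$ for all $m\ge0$. The chain rule gives
\begin{equation}\label{gnorm}
\E\bigl(\partial\,\partial_w^{q-1}g_{ij}(t,s)\bigr)^2\le Cw^{-2(q-1)-1/2}.
\end{equation}

\medskip\noindent\textbf{(3) Testing the second derivative.}
Define the random smooth function
\[
\Phi(t,s)=\sum_{i\in I}\sum_{j\in I'}h_i(t)h_j(s)\,\partial_w^{q-1}g_{ij}(t,s).
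\]
It is measurable with respect to the $\sigma$-field $\mathcal A$ generated by the values of $X$ at the anchors. Given $\mathcal A$, the process $X$ is Gaussian, and its Cameron--Martin space is the subspace $\mathcal H_0\subset\mathcal H$ of functions that vanish at the anchors. We have $\Phi\in\mathcal H_0^{\otimes2}$. Applying \eqref{stroock} conditionally on $\mathcal A$, and then the Cauchy--Schwarz inequality, we get
\begin{equation}\label{test}
\bigl|\E\langle D^2U_K,\Phi\rangle\bigr|\le\sqrt2\,\Sigma\,\bigl(\E\|\Phi\|_{\mathcal H^{\otimes2}}^2\bigr)^{1/2}.
\end{equation}
Since $\Phi$ vanishes on the diagonal and $K''$ is even,
\[
\langle D^2U_K,\Phi\rangle=-\frac2{T^2}\iint K''(X_t-X_s)\Phi(t,s)\,\lambda(ds)\lambda(dt).
\]
By \eqref{tilt}, the left-hand side of \eqref{test} is at least $c|\psi^{(q)}(w)|$.

For the right-hand side, use $(1+\omega^2)|\omega|^{2H-1}\le C\ell^{-1-2H}(1+\ell^4\omega^4)$ and apply Lemma~\ref{lem:lnd}(a) in each variable. The summands of $\Phi$ have disjoint supports, so \eqref{gnorm} yields
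\[
\E\|\Phi\|_{\mathcal H^{\otimes2}}^2\le C\ell^{-2-4H}\sum_\partial\iint\E(\partial\Phi)^2\,ds\,dt\le C\ell^{-2-4H}\,T^2\,w^{-2(q-1)-1/2}.
\]
As $\ell^{-1-2H}\le Cw^{-1-1/(2H)}$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $d=2-2H$, so that $(J-1)d<1\le Jd$. All double integrals below are with respect to $\lambda\otimes\lambda$.

\medskip\noindent\textbf{Near the diagonal.}
For distinct $s,t\in\TT$ we have $v(s,t)\ge c\delta(t-s)\ge c\Delta^{2H}$, so Lemma~\ref{lem:far} applies. For $1\le q<J$ it gives
\begin{equation}\label{near}
\frac1{T^2}\iint_{0<|t-s|\le1}|\psi^{(q)}(v)|\,|t-s|^{2q}\le C\Sigma\int_{(0,1]}u^{qd-H/2-1}\lambda(du)\le C\Sigma S_\Delta .
\end{equation}

\medskip\noindent\textbf{Far from the diagonal.}
For $|t-s|>1$ we have $c\le v\le v_\infty$. On this range $|\psi^{(J)}|\le CT\Sigma$, by Lemma~\ref{lem:far}. Lemma~\ref{lem:cov}(c) gives
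\[
\frac1{T^2}\iint_{|t-s|>1}|v-v_\infty|^m\le CT^{-md},\qquad 0\le m<J .
\]
Set $x_q=T^{-qd}|\psi^{(q)}(v_\infty)|$ for $1\le q<J$. Expand $\psi^{(q)}$ around $v_\infty$, with a remainder involving $\psi^{(J)}$. Since $T\le T^{Jd}$, this gives
\begin{equation}\label{far}
\frac1{T^2}\iint_{|t-s|>1}\bigl|\psi^{(q)}(v)-\psi^{(q)}(v_\infty)\bigr|\le CT^{qd}\Bigl(\Sigma+\sum_{q<m<J}x_m\Bigr).
\end{equation}

To bound $x_q$, fix a nonzero $\chi\in C_c^\infty(0,1)$ and put $h(t)=\chi(t/T)$. Lemma~\ref{lem:lnd}(a) gives $\|h\|_{\mathcal H}^2\le CT^d$. By \eqref{stroock},
\[
\Bigl|\frac{2^q}{T^2}\iint_{s\ne t}\psi^{(q)}(v)\,\bigl(h(t)-h(s)\bigr)^{2q}\Bigr|=\bigl|\E\langle D^{2q}U_K,h^{\otimes2q}\rangle\bigr|\le C\Sigma T^{qd}.
\]
We have $|h(t)-h(s)|\le C|t-s|/T$, and $T^{-2}\iint_{|t-s|>1}(h(t)-h(s))^{2q}\ge c$ for $T\ge T_0$. Using \eqref{near} and \eqref{far}, we deduce
\[
x_q\le C\Sigma\bigl(1+T^{-2}S_\Delta\bigr)+C\sum_{q<m<J}x_m .
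\]
Downward induction on $q$ gives $x_q\le C\Sigma(1+T^{-2}S_\Delta)$ for all $1\le q<J$.

\medskip\noindent\textbf{Conclusion.}
Insert $|\partial_av|\le C\min\{|t-s|^2,1\}$ in \eqref{deriv}, and use \eqref{near} and \eqref{far} with $q=1$. We obtain
\[
|\partial_a\E_aU_K|\le C\Sigma S_\Delta+CT^d\Bigl(\Sigma+\sum_{m<J}x_m\Bigr)\le C\Sigma\bigl(S_\Delta+T^d\bigr).
\]
This proves the theorem.\qed

\subsection{Sharpness of the threshold and of the mesh exponent}

Define the best noise-to-signal ratio of pair statistics by
\[
\mathcal R(T,\Delta)=\inf_K\ \frac{\sup_{a\in[a_0,a_1]}\sd_a(U_K)}{|\E_{a_1}U_K-\E_{a_0}U_K|},
\]
where the infimum is over the kernels for which the denominator is not zero.

\begin{corollary}\label{cor:sharp}
The following bounds hold for large $T$, uniformly in $\Delta\in[0,1]$.
\begin{enumerate}
\item[(i)] If $\frac34<H<\frac45$, then $cT^{2H-2}\le\mathcal R(T,\Delta)\le CT^{2H-2}$.
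\item[(ii)] If $\frac45<H<1$, then
\[
c\min\{T^{2H-2},\Delta^{5H/2-2}\}\le\mathcal R(T,\Delta)\le C\bigl(T^{-1/2}+\min\{T^{2H-2},\Delta^{5H/2-2}\}\bigr).
\]
In particular, as $T\to\infty$, $\mathcal R(T,\Delta)=O(T^{-1/2})$ if and only if $T\Delta^{5H-4}=O(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $S_\Delta\le C$ if $H<\frac45$, and $S_\Delta\le C\Delta^{2-5H/2}$ if $H>\frac45$ and $\Delta>0$. Integrating Theorem~\ref{thm:lower} over $[a_0,a_1]$ gives the lower bounds; the one in (ii) is trivial for $\Delta=0$.

For the upper bounds, first take $K(x)=x^2/2$. Since $0\le\Cov(X_s,X_t)\le C(1+|t-s|)^{2H-2}$, the empirical variance has standard deviation $O(T^{2H-2})$ and mean $H\Gamma(2H)a^{-2H}+o(1)$. Thus $\mathcal R\le CT^{2H-2}$ in all cases.

Now let $H>\frac45$ and $0<\Delta^{5H/2-2}\le T^{2H-2}$. The band of Section~\ref{sec:disc} satisfies \eqref{band} for large $T$. By \eqref{disc}, $\Theta$ has mean $H\Gamma(2H)a^{2-2H}+o(1)$ and standard deviation at most $C(T^{-1/2}+\Delta^{5H/2-2})$. For $\Delta=0$, use $\Theta^{(j)}$ with $j$ large instead.
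\end{proof}

At $H=\frac45$ the two mesh conditions do not match. For $\mathcal R(T,\Delta)=O(T^{-1/2})$, Theorem~\ref{thm:lower} requires $\log(1/\Delta)\ge c\sqrt T$, while our construction uses $\log(1/\Delta)\ge cT$.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:cov}}

(a) Let $\phi(u)=H(2H-1)|u|^{2H-2}$. The covariance formula for Wiener integrals with respect to fBm gives
\[
\rho=\frac1{2a}e^{-a|\cdot|}*\phi .
\]
Hence $a^2\rho-\rho''=\phi$. As $\phi$ is locally integrable, $\rho$ is $C^1$ with $\rho'(0)=0$, and $\rho(0)-\rho(u)=O(|u|^{2H})$. Write $\phi=\phi_0+\phi_1$, where $\phi_0$ is supported in $[-\frac12,\frac12]$ and $\phi_1$ is smooth with $|\phi_1^{(j)}(u)|\le C_j(1+|u|)^{2H-2-j}$. The convolution with $\phi_1$ inherits these bounds. The convolution with $\phi_0$ is a multiple of $e^{-a|u|}$ on each of the half-lines $\pm u>\frac12$. This gives the estimates on $\rho^{(j)}$. The estimate on $r_0'=\phi'-a^2\rho'$ follows.

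(b) We have
\begin{equation}\label{covG}
\Cov(G_x,G_y)=\rho(x-y)-e^{-ax}\rho(y)-e^{-ay}\rho(x)+e^{-a(x+y)}\rho(0),
\end{equation}
and the mixed derivative of this function is $r$. By (a), $|\rho'(y)|\le C(1+y)^{2H-3}$. If $|y-y'|\le u\le1$, integrating $r_0$ gives $|\rho'(y)-\rho'(y')|\le Cu^{2H-1}(1+y)^{2H-3}$. This proves the two bounds on $r_1$. The bound on $r$ follows from $|r_0|\le C\bar r$ and $\bar r_1(x,y)\le C(1+|x-y|)^{2H-3}$.

(c) The variables $G_t$ and $Z_t$ are Wiener integrals of the same positive function over $[0,t]$ and $(-\infty,t]$ respectively, and $\phi\ge0$. Thus $0\le\Cov(G_s,G_t)\le\rho(u)$, which implies $v\le v_\infty$. The bound on $v_\infty-v$ follows from \eqref{covG}. By (b),
\begin{equation}\label{vexp}
v-u^{2H}=\iint_{[s,t]^2}\bigl(-a^2\rho(x-y)+r_1(x,y)\bigr)dx\,dy,
\end{equation}
which gives the expansion for $u\le1$. Finally, the scaling relation $\rho_a(u)=a^{-2H}\rho_1(au)$ and (a) show that $\partial_a\rho$ and $\partial_a\rho'$ are bounded. Differentiating \eqref{covG} gives $|\partial_av|\le C$, and differentiating \eqref{vexp} gives $|\partial_av|\le Cu^2$.\qed

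\subsection{Proof of Lemma~\ref{lem:lnd}}

(a) For a finitely supported signed measure $\nu$ on $\R$, Fourier inversion and the Cauchy--Schwarz inequality give
\[
\Bigl(\int h\,d\nu\Bigr)^2\le\frac1{4\pi^2}\int\frac{|\hat h|^2}f\int|\hat\nu|^2f=\frac1{4\pi^2}\int\frac{|\hat h|^2}f\cdot\Var\Bigl(\int Z\,d\nu\Bigr).
\]
Let $\nu$ put mass $\alpha_j$ at $t_j\ge0$ and an additional mass $-\sum_j\alpha_je^{-at_j}$ at $0$. Then $\int Z\,d\nu=\sum_j\alpha_jG_{t_j}$ and, since $h(0)=0$, $\int h\,d\nu=\sum_j\alpha_jh(t_j)$. The inequality above is therefore the stated bound on $\|h\|_{\mathcal H}$.

(b) Fix $j$ with $s_j>s_{j-1}$, and let $\ell=\min\{s_j-s_{j-1},1\}$. Take a smooth function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and take $\chi_0\in C_c^\infty(\R)$ with $\chi_0(0)=1$. The function
\[
h(x)=\chi\Bigl(\frac{x-s_{j-1}}\ell\Bigr)\Bigl(1-\prod_{i\ge j}\bigl(1-\chi_0(x-s_i)\bigr)\Bigr)
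\]
vanishes on $(-\infty,s_{j-1}]$ and equals $1$ at $s_j,\dots,s_3$. It satisfies $\|h\|_{L^1}+\|h'\|_{L^1}\le C$ and $\|h''\|_{L^1}\le C/\ell$. Hence $|\hat h(\omega)|\le C\min\{1,|\omega|^{-1},\ell^{-1}\omega^{-2}\}$, and (a) gives $\|h\|_{\mathcal H}^2\le C\ell^{-2H}$. Since $\sum_i\phi_i(h(s_i)-h(s_{i-1}))=\phi_j$, the variance in the statement is at least $\phi_j^2/\|h\|_{\mathcal H}^2\ge c\phi_j^2\ell^{2H}$. Averaging over $j$ finishes the proof.\qed

\end{document}
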